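# Worst-Case Convergence of the Gibbs Sampler for Image Restoration with Correctly Specified Attractive Priors in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs sampler for the Bayesian restoration of an image of $N=L^d$ pixels, $d\ge3$, when the image is drawn from the prior and observed with independent sub-Gaussian noise of known law. The prior may be any nearest-neighbor model on $[0,1]$-valued pixels with convex Lipschitz difference potentials and arbitrary single-pixel terms, so it may have phase transitions. At every temperature and noise level, $N\exp\{\epsilon^{-(d-2)-o(1)}\}$ iterations bring the expected Wasserstein distance to the posterior below $\epsilon$ per pixel. For most data, $N\exp\{O(L^{d-2}\log L)\}$ iterations give convergence in total variation. The exponent $d-2$ is optimal in both bounds. For any smaller exponent, we construct spatially inhomogeneous ferromagnetic Ising priors with bounded parameters that violate the bound under sufficiently strong normal noise. The construction uses arbitrarily long networks that couple two pixels strongly, although the data on the network reveal almost nothing about those pixels. For binary images, the same worst-case exponent governs monotone coupling from the past.

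*Key words and phrases.* Bayesian image restoration; Coupling; Gibbs sampler; Hierarchical lattice; Ising model; Perfect simulation; Wasserstein metric.

## 1. Introduction

Anyone who restores an image with the Gibbs sampler of Geman and Geman (1984) must decide how long to run it. Gibbs (2004) approached this question through the Wasserstein metric. She obtained $O(N\log N)$ bounds, for $N$ pixels, with a quadratic grey-scale prior and with an Ising prior whose parameter is small. Jovanovski (2014) converted the grey-scale bound to total variation. The inequality of Ding, Song and Sun (2023) extends rapid convergence for the Ising prior to all temperatures above the critical one.

These results hold for every observed image, and no such result is possible for a strongly smoothing prior. With a low-temperature Ising prior on a cube of side $L$ in $\mathbf Z^d$ and uninformative data, the sampler needs $\exp\{cL^{d-1}\}$ iterations (Thomas 1989). Randomness in the data does not by itself remove the phase transition. If $d\ge3$ and the data are pure noise, the posterior is a random field Ising model, which can have long-range order (see Ding, Liu and Xia 2022). The almost linear mixing bound of El Alaoui, Eldan, Gheissari and Piana (2023) for that model assumes a decay of correlations.

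In a Bayesian analysis, however, the data are supposed to come from the model. Some qualitative consequences of this assumption are known. Rebeschini and van Handel (2015) showed that the posterior of a monotone field inherits mixing properties of the prior. Fernández, Le Ny and Redig (2003) proved almost sure quasilocality for noisy transformations of the Ising phases. El Alaoui and Montanari (2021) showed that local algorithms are asymptotically optimal for related estimation problems on amenable graphs. None of these results bounds the running time of the Gibbs sampler.

We determine how much correct specification helps, in the worst case over attractive nearest-neighbor priors with bounded interactions, when $d\ge3$. For independent sub-Gaussian noise of any strength, Theorem 3.1 gives

$$N\exp\{C\epsilon^{-(d-2)}\log^{d-1}(1/\epsilon)\}\qquad\text{and}\qquad N\exp\{CL^{d-2}\log L\}$$

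as sufficient numbers of iterations. The first is for expected Wasserstein distance $\epsilon$ per pixel, and is linear in $N$ at all temperatures. The second is for total variation, with high probability over the data.

Since the data remove every macroscopic bottleneck, one might expect rapid convergence in total variation as well. Theorem 4.1 shows that this is false, and that the exponent $d-2$ cannot be lowered in either bound. Its examples are ferromagnetic Ising priors whose couplings and fields vary in space, observed with strong normal noise. We make no such claim for translation-invariant priors or for weak noise.

The exponent has a simple interpretation. Carrying one bit over a distance $r$ requires a change in at least order $r$ pixels. In an attractive model these changes all have the same sign, so they can hide in the noise only if their locations are spread over order $r^2$ pixels. A hidden connection therefore has cross-section at least of order $r$, and about $L^{d-2}$ of them fit across the image. The main work in the lower bound is to show that hidden connections of almost this size exist.

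Section 2 bounds the convergence time in terms of Wasserstein distances between conditional distributions. Section 3 estimates these distances for typical data. The slowly converging examples are built in Section 4, and Section 5 treats perfect simulation.

## 2. Convergence from Bounds in the Wasserstein Metric

Throughout, $d\ge3$, $\Lambda=\{1,\dots,L\}^d$ with $L\ge2$, and $N=L^d$. For images $x,x'\in[0,1]^\Lambda$ and $S\subseteq\Lambda$, put $\|x-x'\|_S=\sum_{v\in S}|x_v-x'_v|$. The Wasserstein and total variation distances are

$$W(\nu,\nu')=\inf\mathbf E\|X-X'\|_\Lambda,\qquad TV(\nu,\nu')=\inf\Pr(X\ne X'),$$

where the infima are over couplings of $\nu$ and $\nu'$.

Let $\mathcal A(\beta)$ be the class of distributions

$$\pi(dx)\propto\exp\Big\{-\sum_{\langle u,v\rangle}U_{uv}(x_u-x_v)\Big\}\prod_{v\in\Lambda}\lambda_v(dx_v).\tag{2.1}$$

The sum is over nearest neighbors, each $U_{uv}$ is convex and $\beta$-Lipschitz on $[-1,1]$, and each $\lambda_v$ is an arbitrary probability measure on $[0,1]$. One iteration of the Gibbs sampler redraws a uniformly chosen pixel from its full conditional. We write $P^T(x,\cdot)$ for the distribution after $T$ iterations from $x$.

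A *box* $B\subseteq\Lambda$ is a product of intervals. Let $\ell(B)$ be the number of pixels along its longest side, and let $\partial B$ be the set of pixels of $\Lambda\setminus B$ adjacent to it. Write $\pi_B^\xi$ for the conditional distribution on $B$ given values $\xi$ outside. The *sampler in $B$* holds these values fixed and skips the updates outside $B$. Each pixel of $\partial B$ has one neighbor in $B$, so

$$d\pi_B^\xi/d\pi_B^{\xi'}\le\exp\{2\beta\|\xi-\xi'\|_{\partial B}\}.\tag{2.2}$$

Convexity of the $U_{uv}$ makes the model attractive: $\pi_B^\xi$ is stochastically increasing in $\xi$, and the FKG inequality holds (Preston 1974). Realizations that use the same pixels and the same uniform variables in inverse distribution function updates therefore stay ordered. Let $X^1_T$ and $X^0_T$ be such realizations started from $\vec1$ and $\vec0$, and put $\Delta_T=\mathbf E\|X_T^1-X_T^0\|_\Lambda$. Then

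$$\tfrac12\Delta_T\le\sup_xW(P^T(x,\cdot),\pi)\le\Delta_T.\tag{2.3}$$

The upper bound holds because every other realization, including a stationary one, lies between these two. The lower bound follows by comparing expectations of $\sum_vx_v$.

We measure the effect of the boundary on a box by

$$\delta_v(B)=\pi_B^{\vec1}(x_v)-\pi_B^{\vec0}(x_v),\qquad D(B)=\sum_{v\in B}\delta_v(B),$$

where $\nu(f)$ denotes an expectation. Thus $D(B)$ is the Wasserstein distance between the two extreme conditional distributions.

**Theorem 2.1.** *Let $\pi\in\mathcal A(\beta)$, let $A$ be a box with $\ell(A)\le\ell$, and let $H\ge1$. Suppose that $D(B)\le H\ell(B)^{d-1}$ for every box $B\subseteq A$. There is $C=C(d,\beta)$ such that, for $0<\epsilon\le1/2$ and*

$$T\ge N\exp\{CH\ell^{d-2}\}\log(1/\epsilon),$$

*the sampler in $A$ is within $\epsilon$ of $\pi_A^\xi$ in total variation, for every $\xi$ and every initial state. For the same $T$,*

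$$\mathbf E\|X_T^1-X_T^0\|_A\le D(A)+2\epsilon|A|.\tag{2.4}$$

We use a version of the two-block recursion (see Martinelli 1999). Let $\Gamma(B)$ be the least constant for which

$$\operatorname{Var}_{\pi_B^\xi}f\le\Gamma(B)\sum_{v\in B}\pi_B^\xi(\operatorname{Var}_vf)$$

for all $\xi$ and $f$. Here $\operatorname{Var}_v$ is the variance given all pixels except $v$.

**Lemma 2.1.** *Under the hypotheses of Theorem 2.1, let $B\subseteq A$ be a box with $\ell(B)=s\ge2$. There are boxes $B',B''$, each obtained by shortening a longest side of $B$ to at most $2s/3$, such that*

$$\Gamma(B)\le16\exp\{32\beta Hs^{d-2}\}\max\{\Gamma(B'),\Gamma(B'')\}.$$

*Proof of lemma:* Number the layers of $B$ along a longest side by $1,\dots,s$, and let $B'$ consist of the first $\lfloor2s/3\rfloor$ layers. There are at least $s/4$ integers in $[s/3,2s/3]$. For one of them, say $j$, the sum of $\delta_v(B')$ over layer $j$ is at most $k=4Hs^{d-2}$. Let $B''$ consist of layers $j+1,\dots,s$.

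Fix the values outside $B$. Let $E'$ and $E''$ be the operators that redraw $B'$ and $B''$ from their conditional distributions. Starting from any two images, we redraw $B'$, then $B''$, then $B'$.

The two distributions in the first step lie between $\pi_{B'}^{\vec0}$ and $\pi_{B'}^{\vec1}$. By coupling both with $\pi_{B'}^{\vec0}$, we make the expected distance on layer $j$ at most $2k$. By (2.2) and Jensen's inequality, the second step can produce agreement on $B''$ with probability at least $\rho=e^{-4\beta k}$. In that case the third step can produce agreement everywhere.

Hence $E'E''E'$ contracts the oscillation of a bounded function by the factor $1-\rho$. It is self-adjoint, so by the spectral theorem its $L^2$ norm on functions of mean zero is at most $1-\rho$. For such a function, $\|E''E'f\|_2\le(1-\rho/2)\|f\|_2$, and therefore

$$\tfrac{\rho}{2}\|f\|_2\le\|f-E''E'f\|_2\le\|f-E''f\|_2+\|f-E'f\|_2.$$

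The squares of the last two norms are the mean conditional variances in $B''$ and $B'$. Each pixel lies in at most two of these boxes, so $\Gamma(B)\le16\rho^{-2}\max\{\Gamma(B'),\Gamma(B'')\}$. □

*Proof of theorem:* Any $d$ successive applications of the lemma reduce the longest side by a factor $2/3$, and $\Gamma\le1$ for a single pixel. Summing a geometric series gives $\Gamma(A)\le\exp\{CH\ell^{d-2}\}$. The sampler in $A$ is nonnegative definite and has spectral gap at least $1/(N\Gamma(A))$.

An update at $v$ has conditional density at most $e^{2d\beta}$ with respect to $\lambda_v$. Also, $\pi_A^\xi$ has density at least $e^{-2d\beta|A|}$ with respect to $\prod_{v\in A}\lambda_v$. Given a sequence of updated pixels that covers $A$, the state therefore has density at most $e^{4d\beta|A|}$ with respect to $\pi_A^\xi$. So the total variation distance after $2T$ iterations is at most

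$$|A|e^{-T/N}+e^{4d\beta|A|}e^{-T/(N\Gamma(A))}.$$

This proves the first assertion.

On $A$, the realization $X^1_T$ lies below the sampler in $A$ with initial and boundary values $\vec1$. Likewise $X_T^0$ lies above the one with values $\vec0$. This gives (2.4). □

## 3. Restoring an Image with an Attractive Prior

### 3.1. The Model

The true image $X$ is drawn from a prior $\mu\in\mathcal A(\beta)$. This class contains the quadratic and total variation priors for grey-scale images. Taking each $\lambda_v$ on $\{0,1\}$, it contains all ferromagnetic Ising models with bounded couplings and arbitrary fields. The $\lambda_v$ need not be log-concave, and $\beta$ need not be small.

Given $X$, the observations $Y_v$ are independent with likelihoods $q(y_v\mid X_v)$, and

$$\mathbf E[e^{s(Y_v-X_v)}\mid X]\le e^{\sigma^2s^2/2}\qquad(s\in\mathbf R).\tag{3.1}$$

Additive $N(0,\sigma^2)$ noise satisfies (3.1). So do random flips of binary pixels with any probability other than $1/2$, after an affine rescaling of $Y_v$.

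The posterior $\pi=\pi^Y$ is obtained by reweighting each $\lambda_v$ by $q(Y_v\mid\cdot)$, so it also belongs to $\mathcal A(\beta)$. We run the Gibbs sampler for $\pi$. Correct specification will enter only through the identity

$$\mathbf E\int F(x,Y)\,\pi^Y(dx)=\mathbf EF(X,Y),\tag{3.2}$$

which is known in statistical physics as the Nishimori identity (Nishimori 2001).

### 3.2. The Convergence Result

**Theorem 3.1.** *Let $d\ge3$. Suppose that the data are generated as in Section 3.1, from any prior in $\mathcal A(\beta)$ and with noise satisfying (3.1). There is $C=C(d,\beta,\sigma)$ with the following properties.*

1. *If $0<\epsilon\le1/2$ and $T\ge N\exp\{C\epsilon^{-(d-2)}\log^{d-1}(1/\epsilon)\}$, then*
$$\mathbf E\sup_xW(P^T(x,\cdot),\pi)\le\mathbf E\Delta_T\le\epsilon N.$$

2. *With probability at least $1-1/N$ over the data, $\sup_xTV(P^T(x,\cdot),\pi)\le\epsilon$ whenever $0<\epsilon\le1/2$ and*
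$$T\ge N\exp\{CL^{d-2}\log L\}\log(1/\epsilon).$$

To apply Theorem 2.1, we show that for typical data the total effect of the boundary on a box is of surface order, up to a logarithm. The comparison of a boundary cost with the fluctuations of the noise is in the spirit of Aizenman and Wehr (1990).

**Lemma 3.1.** *Let $A$ be a box with $\ell(A)\le\ell$, where $\ell\ge2$. With probability at least $1-\ell^{-d}$, every box $B\subseteq A$ satisfies*

$$D(B)\le C\,\ell(B)^{d-1}\log\ell,$$

*where $C=C(d,\beta,\sigma)$.*

*Proof of Lemma 3.1:* For a box $Q$, let $Z_Q(x)=\sum_{v\in Q}(Y_v-x_v)$. By (3.1), $\mathbf E\exp\{Z_Q(X)^2/(4\sigma^2|Q|)\}\le\sqrt2$. There are at most $\ell^{2d}$ boxes in $A$. By (3.2) and Markov's inequality, with probability at least $1-\ell^{-d}$,

$$\pi\big(\exp\{Z_Q^2/(4\sigma^2|Q|)\}\big)\le2\ell^{3d}\quad\text{for all boxes }Q\subseteq A.\tag{3.3}$$

Fix such data and a box $B\subseteq A$, and write $V(S)=\sum_{v\in S}\delta_v(B)$.

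Suppose that $Q\cup\partial Q\subseteq B$, and let $\nu$ be either $\pi_B^{\vec0}$ or $\pi_B^{\vec1}$. The marginal of $\pi$ on $B$ lies stochastically between these two measures. It can therefore be coupled with $\nu$ so that the expected distance on $\partial Q$ is at most $V(\partial Q)$. Both measures have the conditional distributions $\pi_Q^\xi$. By (2.2) and the joint convexity of relative entropy, their marginals on $Q$ satisfy

$$\mathrm{KL}(\nu|_Q\,\|\,\pi|_Q)\le2\beta V(\partial Q).$$

The inequality $\nu(f)\le\mathrm{KL}(\nu\|\pi)+\log\pi(e^f)$, applied on $Q$, and (3.3) now give

$$\nu(Z_Q^2)\le4\sigma^2|Q|\{2\beta V(\partial Q)+\log(2\ell^{3d})\}.$$

Since $V(Q)=\pi_B^{\vec0}(Z_Q)-\pi_B^{\vec1}(Z_Q)$, we obtain

$$V(Q)^2\le C|Q|\{V(\partial Q)+\log\ell\}.\tag{3.4}$$

Let $Q_j$ be the cube of radius $j$ about a fixed pixel. Suppose that $Q_{2r}\subseteq B$ for an integer $r\ge1$, and put $V_j=V(Q_j)$. For a constant $K\ge5^d$, we have $V_j\le Kr^d$ and

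$$V_j^2\le Kr^d(V_{j+1}-V_j+\log\ell)\qquad(r\le j<2r).$$

If $V_r^2>2Kr^d\log\ell$, then $V_{j+1}\ge V_j+V_j^2/(2Kr^d)$ for all these $j$. It follows that $1/V_j-1/V_{j+1}\ge1/(3Kr^d)$, and summing gives $V_r\le3Kr^{d-1}$. In either case,

$$V(Q_r)\le C\big(r^{d-1}+r^{d/2}\sqrt{\log\ell}\big).\tag{3.5}$$

Finally, let $s=\ell(B)$. At most $Cs^{d-1}$ pixels of $B$ are within sup-norm distance $2$ of $\mathbf Z^d\setminus B$. For $r=1,2,4,\dots$ up to $s$, consider the pixels whose distance from that set is in $(2r,4r]$. They are covered by $C(s/r)^{d-1}$ cubes of radius $r$ centered at such pixels, and (3.5) applies to each cube. Therefore

$$D(B)\le Cs^{d-1}\Big\{1+\sum_r\big(1+r^{1-d/2}\sqrt{\log\ell}\big)\Big\}\le C's^{d-1}\log\ell.\qquad\square$$

*Proof of Theorem 3.1:* Part 2 follows from Lemma 3.1 and Theorem 2.1 with $A=\Lambda$, $\ell=L$ and $H=C\log L$.

For part 1, take $\ell=\lceil C_1\epsilon^{-1}\log(1/\epsilon)\rceil$. If $\ell\le L$, partition $\Lambda$ into at most $(2L/\ell)^d$ boxes with sides at most $\ell$. Apply (2.4), with $\epsilon/8$ in place of $\epsilon$, to each box for which the conclusion of Lemma 3.1 holds. For any other box $A$, use the bound $|A|$. For the stated $T$, this gives

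$$\mathbf E\Delta_T\le N\big(C\ell^{-1}\log\ell+\epsilon/4+\ell^{-d}\big),$$

which is at most $\epsilon N$ if $C_1$ is large. If $\ell>L$, use the single box $\Lambda$, for which $D(\Lambda)=0$. The bound on $W$ follows from (2.3). □

## 4. Slow Convergence in the Restoration of a Binary Image

We now consider binary images with Ising priors

$$\mu(x)\propto\exp\Big\{-\sum_{\langle u,v\rangle}J_{uv}|x_u-x_v|+\sum_vh_vx_v\Big\},\qquad x\in\{0,1\}^\Lambda.\tag{4.1}$$

**Theorem 4.1.** *For $d\ge3$ and $0<\gamma<1$, there are constants $\beta,\sigma_0,\ell_0$ with the following property. Whenever $\ell_0\le\ell\le L$, there is a prior (4.1) with $0\le J_{uv}\le\beta$ and $|h_v|\le\beta$ such that the statements below hold. In them, the image is drawn from this prior, the noise is $N(0,\sigma^2)$ with any $\sigma\ge\sigma_0$, and*

$$T\le N\exp\{\ell^{d-2-\gamma}\}.$$

1. *$\mathbf E\sup_xW(P^T(x,\cdot),\pi)\ge N\ell^{-1-\gamma}$.*

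2. *If $\ell=L$, then $\sup_xTV(P^T(x,\cdot),\pi)\ge1/3$, with probability over the data tending to one as $L\to\infty$.*

Take $\epsilon$ just below $\ell^{-1-\gamma}$ and let $\gamma$ be small. This shows that neither part of Theorem 3.1 holds for all $\beta$ and $\sigma$ with an exponent smaller than $d-2$.

The prior will be an Ising model on an expander, with each edge replaced by a long network that we call a link. Links are built from a hierarchical lattice of the kind introduced by Berker and Ostlund (1979). Their insensitivity to data comes from a second moment contraction, as in the study of weak disorder on such lattices (Derrida and Gardner 1984). A related effect occurs on trees, where the root may be recoverable from exact observations of the leaves but not from very noisy ones (Mossel 2001, Janson and Mossel 2004). The usual hierarchical lattice has unbounded degrees, and much of our work goes into fitting a version of it into $\mathbf Z^3$.

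### 4.1. Links

A *network* is a finite graph with edge strengths $J_{uv}\ge0$ and fields $h_v$, with configurations weighted as in (4.1). Suppose that two vertices $s,s'$ are marked as *terminals*. Let $Z_\tau$ be the total weight of the configurations with $(x_s,x_{s'})=\tau$. The *strength* of the network is

$$\tfrac12\log\frac{Z_{00}Z_{11}}{Z_{01}Z_{10}}.$$

The fields at the terminals do not affect the strength. If the strength is $J'$, they can be chosen so that $Z_{ij}\propto e^{-J'|i-j|}$, and we then call the network *balanced*. A balanced network can be substituted for an edge of the same strength, with its terminal fields added to those already present. This does not change the distribution of the original vertices.

Let $n$ be a large integer, and put

$$m=\lfloor n/\log^3n\rfloor,\qquad J=4\log n,\qquad\theta=11(\log n)/n.$$

We take $n$ large enough that $J\ge500$, $m\ge5$ and

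$$nm\theta^2\le1/32.\tag{4.2}$$

Define a graph $G$ as follows. It has two paths $s,s_1,\dots,s_n$ and $s',s'_1,\dots,s'_n$. For each $i\le n$ it has a further path $u_{i0},\dots,u_{im}$, called a *strand*, with $u_{i0}$ joined to $s_i$ and $u_{im}$ joined to $s'_i$. The $nm$ edges within the strands are called *slots*.

**Lemma 4.1.** *For large $n$, the graph $G$ can be made a balanced network of strength $J$ in which every slot has strength $J$. This can be done so that the distributions $\nu_\tau$ of the non-terminal vertices, given terminal values $\tau$, satisfy the following.*

1. *Under $\nu_{00}$, all vertices equal $0$ with probability at least $1/2$.*
2. *Under each $\nu_\tau$, a given strand contains a $1$ with probability at most $\theta$.*

*Proof:* Give each $u_{i0}$ the field $\log w$, where $7\log n\le nw\le9\log n$. For each edge joining an end $u$ of a strand to a vertex $v\in\{s_i,s'_i\}$, include the factor $n^{-2x_u(1-x_v)}$. This is an edge of strength $\log n$ together with two fields. Give the edges of the two terminal paths a common strength $b$.

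First let $b=\infty$, so that each terminal path is constant and the strands are independent given $\tau$. The zero configuration of a strand has weight $1$. Its all-one configuration has weight $w$ if $\tau=11$, and weight at most $n^{-2}$ otherwise. Its other configurations have total weight at most $2\{(1+n^{-4})^m-1\}\le4n^{-3}$.

So the probability in part 1 is $1-O(1/n)$, and the probability in part 2 is at most $10(\log n)/n$. The strength is $\frac n2\log(1+w)+O(1/n)$. This is less than $J$ at the smallest permitted $w$ and greater than $J$ at the largest.

All these quantities converge uniformly in $w$ as $b\to\infty$. Fix a sufficiently large finite $b$, choose $w$ by continuity to make the strength $J$, and balance the network. □

A *link* is defined recursively. It is either a single edge of strength $J$, or a copy of $G$ in which every slot has been replaced by a link. Different slots may receive different links.

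Every link is balanced with strength $J$. Its terminals have degree one, and all its degrees are at most three. Its strengths and fields are bounded by a constant depending only on $n$. Indeed, no slot touches a terminal of $G$, so fields do not accumulate under substitution.

An *$S$-subdivision* of a network replaces each edge by a path of at most $S$ edges, with zero fields at the new vertices. An edge of strength $J'$ becomes $k$ edges of strength $J''$, where $\tanh^k(J''/2)=\tanh(J'/2)$. This path is balanced and has strength $J'$.

Suppose that every non-terminal vertex of a network is observed with $N(0,\sigma^2)$ noise. Let $\mathsf P_\tau$ be the distribution of these data given the terminal values $\tau$, and put $f_\tau=d\mathsf P_\tau/d\mathsf P_{00}$. The next lemma says that the data reveal almost nothing about $\tau$, however large the link is.

**Lemma 4.2.** *For every $S$ and $\eta>0$ there is $\sigma_0=\sigma_0(n,S,\eta)$ such that, when $\sigma\ge\sigma_0$, every $S$-subdivision of every link satisfies*

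$$\max_\tau\int(f_\tau-1)^2\,d\mathsf P_{00}\le\eta.\tag{4.3}$$

*Proof:* We may assume that $\eta nm\le1$. For a subdivided edge of any strength, the left side of (4.3) is at most $e^{S/\sigma^2}-1$, by joint convexity of the $\chi^2$ divergence. This starts an induction over the definition of a link.

Consider a copy of $G$ whose slots contain links satisfying (4.3). Let $x$ denote the values at the non-terminal vertices of $G$. Given $\tau$, its distribution is $\nu_\tau$. Given $x$ and $\tau$, the data at these vertices and the data inside the networks replacing the edges of $G$ are all independent. Let $\mathsf P_*$ be their joint distribution when $x=0$ and $\tau=00$, and put $p_\tau=d\mathsf P_\tau/d\mathsf P_*$.

Take $x,x'$ independent with distribution $\nu_\tau$, and write $x_e$ for the pair of values at the ends of an edge $e$. Then

$$\int p_\tau^2\,d\mathsf P_*=\mathbf E\Big[\exp\Big\{\sigma^{-2}\sum_vx_vx'_v\Big\}\prod_{e\in G}\int f^e_{x_e}f^e_{x'_e}\,d\mathsf P^e_{00}\Big].$$

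The exponential and the edges that are not slots contribute at most $e^{C/\sigma^2}$, where $C=C(n,S)$. The integral for a slot equals $1$ if $x_e=00$ or $x'_e=00$. Otherwise it is at most $1+\eta$, by the Cauchy–Schwarz inequality.

Let $I$ count the slots of this second kind. Then $I\le nm$, so $(1+\eta)^I\le1+2\eta I$. By Lemma 4.1 and (4.2), $\mathbf EI\le nm\theta^2\le1/32$. Hence

$$\int(p_\tau-1)^2\,d\mathsf P_*\le e^{C/\sigma^2}(1+\eta/16)-1.$$

Part 1 of Lemma 4.1 gives $p_{00}\ge1/2$. Therefore

$$\int(f_\tau-1)^2\,d\mathsf P_{00}=\int\frac{(p_\tau-p_{00})^2}{p_{00}}\,d\mathsf P_*\le8\{e^{C/\sigma^2}(1+\eta/16)-1\}.$$

The right side tends to $\eta/2$ as $\sigma\to\infty$ and does not depend on the link. This completes the induction. □

### 4.2. Placing Links in the Lattice

A *drawing* of a graph assigns points of $\mathbf R^d$, not necessarily distinct, to its vertices. It is *$C$-bounded* if adjacent vertices are within distance $C$ and every unit ball contains at most $C$ vertices.

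**Lemma 4.3.** *Let $1/(d-1)<a<1$, and let $n$ be sufficiently large. There is $C=C(d,a,n)$ with the following property. For any two points at distance $r\ge1$, some link has a $C$-bounded drawing with its terminals at these points and all its vertices within distance $r^a$ of the segment joining them.*

*Proof:* Choose points $e_1,\dots,e_n$ in the unit ball of $\mathbf R^{d-1}$ at mutual distance at least $100\alpha$, where $\alpha=c_dn^{-1/(d-1)}\le1/100$. Since $a(d-1)>1$, for large $n$ we have

$$(m-2)^{-a}\le\alpha.\tag{4.4}$$

Given a segment of length $r$, use orthogonal coordinates $(t,z)\in\mathbf R\times\mathbf R^{d-1}$ in which it runs from $(0,0)$ to $(r,0)$. We consider two open *containers* with this axis:

$$\text{tube: }|z|<\min\{t,\,r-t,\,r^a\},\qquad\text{spindle: }|z|<\alpha\min\{t,\,r-t\}.$$

Tubes are thin, while many spindles can share an endpoint without overlapping. Let $R$ be a large constant. A container of length at most $R$ is *short*, and the link we draw in it is a single edge. In a longer container we draw a link using pairwise disjoint containers inside it, with lengths in $[1,2r/3]$. The recursion therefore terminates.

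*Forks.* A fork with apex $p$, size $\rho$ and drift $\vartheta$, where $|\vartheta|\le\alpha$, consists of the $n$ spindles from $p$ to the tips $p+\rho(2,\,2\vartheta+e_i)$. Their axes make mutual angles of at least $30\alpha$, so they are disjoint. Each axis makes an angle below $28^\circ$ with the $t$-axis. Hence the fork lies in the slab between its apex and its tips, and inside the cone of slope one at $p$. In particular, its $z$-coordinates are within $2\rho$ of that of $p$.

We draw a copy of $G$ between a fork and its mirror image as follows. The vertices $s,s_i,u_{i0}$ go at the first apex, and $s',s'_i,u_{im}$ go at the second. The first and last slots of strand $i$ are drawn in the $i$th spindles of the two forks.

*A long tube.* Place a fork of size $r^a/2$ and drift $0$ at one end, and its mirror image at the other. Join corresponding tips by segments parallel to the axis. Divide each segment into $m-2$ equal parts and put a tube on each part.

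The segments are at least $50\alpha r^a$ apart. By (4.4), the new tubes have radius at most $\alpha r^a$. So all the containers are disjoint and lie inside the original tube. They hold the $nm$ slots of one copy of $G$. Their lengths are in $[1,2r/3]$ if $R$ is large, since $a<1$.

*A long spindle.* Here we use a tree of forks separated by tubes. Put $K=\alpha^{-1/(1-a)}$. Let $R_0$ be a large constant and take $R\ge2KR_0$. Choose $k\ge1$ so that the numbers $t_j=(r/2)K^{j-k}$, $1\le j\le k$, satisfy $R_0\le t_1<KR_0$. Put $\rho_j=\alpha^{j+1}t_j$. The quantity $\alpha^jt_j^{1-a}$ does not depend on $j$, so for large $R_0$,

$$\rho_j\ge1,\qquad2(2Kt_j)^a\le\alpha^{j+2}t_j\qquad(1\le j\le k).\tag{4.5}$$

To each word $\omega\in\{1,\dots,n\}^j$, including the empty word, assign the ray $z=t\vartheta_\omega$, where

$$\vartheta_\omega=\sum_{i=1}^j\alpha^{i+1}e_{\omega_i}.$$

Then $|\vartheta_\omega|\le2\alpha^2$, and distinct words of length $j$ satisfy $|\vartheta_\omega-\vartheta_{\omega'}|\ge50\alpha^{j+2}$. Place the following containers in the half $t<r/2$.

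- A spindle, the *stem*, runs along the axis from $t=0$ to $t=t_1-2\rho_1$. It is short.
- For $1\le j\le k$ and each word $\omega$ of length $j-1$, a fork of size $\rho_j$ and drift $\vartheta_\omega$ has its apex on ray $\omega$ at $t=t_j-2\rho_j$. Its tips lie on the rays $\omega i$ at $t=t_j$.
- For $1\le j<k$ and each word $\omega$ of length $j$, a tube runs along ray $\omega$ from $t=t_j$ to $t=t_{j+1}-2\rho_{j+1}$.

Each container lies in the open slab between the $t$-coordinates of its ends, so we need only compare containers in the same slab. The apexes of two forks of size $\rho_j$ are at least $25\rho_j$ apart, so these forks are disjoint. For tubes indexed by words of length $j$, each section at fixed $t$ lies within $2(2Kt_j)^a$ of the corresponding ray. The rays there are at least $50\alpha^{j+2}t_j$ apart, so these tubes are disjoint by (4.5).

The same estimates give $|z|\le8\alpha^2t<\alpha t$ on all the forks and tubes. Thus everything lies inside the original spindle, and all lengths are in $[1,2r/3]$. Reflect the arrangement in the plane $t=r/2$.

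For each word $\omega$ of length less than $k$, draw a copy $G_\omega$ of $G$ between the fork on ray $\omega$ and its mirror image. If $|\omega|=k-1$, strand $i$ passes through two spindles. Otherwise five of its slots are occupied, in order, by a spindle, a tube, the copy $G_{\omega i}$, a tube and a spindle. Fill the unused slots with single edges drawn with length zero, placed after the first slot. Finally, move the two terminals of the outermost copy to the ends of the original spindle, so that their edges run along the stems. The result is a link.

*Boundedness.* Start the recursion with the tube on the given segment. Every edge either has length zero or is the axis of a short container, so it has length at most $R$. The short containers are disjoint. They have bounded diameters, and their volumes are bounded below. Hence a ball of fixed radius meets boundedly many of them.

A link drawn in a spindle begins and ends with an edge in a short container. Each terminal of a copy of $G$ is two steps from a terminal of such a link. It follows that every vertex is within graph distance $m+3$ of an edge in a short container. Degrees are at most three, so each unit ball contains boundedly many vertices. □

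The last lemma is a standard routing fact in the spirit of Kolmogorov and Barzdin (1967).

**Lemma 4.4.** *For $d\ge3$ and each $C$, there are constants $S_0$ and $S$ with the following property. Every finite graph of maximum degree three with a $C$-bounded drawing has an $S$-subdivision that is a subgraph of $\mathbf Z^d$. A vertex drawn at $p$ is placed within distance $S$ of $S_0p$.*

*Proof:* Partition space into unit cubes, and route each edge through a bounded sequence of cubes that share faces. Each cube holds boundedly many vertices and routes. Give each passage through a face its own crossing point, taken from a fixed finite list of rational points inside that face.

In each cube we must now draw a graph of bounded size and degree at most three, with some leaves at prescribed crossing points. Since $d\ge3$, this can be done inside the cube without crossings, using axis-parallel polygonal arcs with rational corners. Only finitely many such problems occur. Multiply by a common denominator $S_0$ of their solutions. □

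### 4.3. The Lower Bound

*Proof of Theorem 4.1:* Put $a=(1+\gamma/4)/(d-1)$, and fix $n$ as in Lemmas 4.1 and 4.3. Let $M$ be an even integer within $2$ of $\ell^{d-2-\gamma/2}$. Throughout, $\ell$ is large.

*The prior.* There is a 3-regular bipartite multigraph on $M$ vertices whose second eigenvalue is at most $2\sqrt2$ (Marcus, Spielman and Srivastava 2018). In it, any set of $k\le M/2$ vertices has at least $k(3-2\sqrt2)/2\ge k/12$ outgoing edges. We call its vertices *hubs*.

Take a cube of side $c_0\ell$, where $c_0$ is a small constant. Place the hubs independently and uniformly on two opposite faces, one face for each side of the bipartition. Replace each edge by the link of Lemma 4.3.

The segment joining two adjacent hubs passes within $C\ell^a$ of a given point with probability $O(\ell^{(a-1)(d-1)})$. To see this, condition on its end in the nearer face. The edges form three perfect matchings, and the segments in one matching are independent. Since $M\ell^{(a-1)(d-1)}=O(\ell^{-\gamma/4})$, the probability that $k$ segments of one matching all pass that close to the point is $O(\ell^{-k\gamma/4})$.

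Take $k=\lceil8d/\gamma\rceil$ and sum over the $O(\ell^d)$ relevant lattice points. For large $\ell$, we find a placement in which every unit ball meets at most $3k$ links. The combined drawing is then $C$-bounded, with $C$ independent of $\ell$ and $c_0$. By Lemma 4.4, if $c_0$ is small, an $S$-subdivision of the network fits in a lattice cube of side $\ell$. The terminals of each link are at distance at least $c\ell$.

Put a copy of this network in each of $\lfloor L/\ell\rfloor^d$ disjoint cubes in $\Lambda$, and set all other couplings and fields to zero. All parameters are bounded by a constant $\beta=\beta(d,\gamma)$. The copies do not interact, so we study one of them.

*The posterior of the hubs.* Summing over the interiors of the links gives

$$\pi(x_{\mathrm{hubs}})\propto\prod_{e=uv}e^{-J|x_u-x_v|}f^e_{x_ux_v}\prod_v\exp\Big\{\frac{(2Y_v-1)x_v}{2\sigma^2}\Big\}.\tag{4.6}$$

Define

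$$\Phi_e=\max_\tau|\log f^e_\tau|,\qquad\Phi=\sum_e\Phi_e+\sum_{v\text{ a hub}}\frac{|2Y_v-1|}{2\sigma^2}.$$

The terminals of a link have degree one in it. Changing their values therefore changes the prior distribution of its interior by a factor of at most $e^{4\beta}$, so $\Phi_e\le4\beta$. By Lemma 4.2, the mean of $\Phi_e$ given the true hub values is at most $3e^{8\beta}\sqrt\eta$.

Choose $\eta$ small and then $\sigma_0\ge1$ large, so that the conditional mean of $\Phi$ is at most $M/2$. Given the true hub values, the terms of $\Phi$ are independent with bounded variances. By Chebyshev's inequality, $\Phi\le M$ with probability $1-O(1/M)$. Fix data with this property.

Call a configuration *mixed* if between $M/10$ and $9M/10$ hubs equal $1$. In (4.6), each of the two constant configurations has weight at least $e^{-M}$. The mixed ones have total weight at most $2^Me^{M-JM/120}$. Let $F$ be the event that more than half of the hubs equal $1$, and put $\pi^+=\pi(\cdot\mid F)$ and $\pi^-=\pi(\cdot\mid F^c)$. Since $J\ge500$,

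$$\pi^+(\text{mixed})\le e^{-M},\qquad\pi^-(\text{mixed})\le e^{-M}.\tag{4.7}$$

*The bottleneck.* We use the usual conductance argument (Levin and Peres 2017, Section 7.2). Since $\pi^+P\le\pi/\pi(F)$, the distance $TV(\pi^+P,\pi^+)$ equals the probability of leaving $F$ in one iteration. Leaving requires a mixed state and the selection of a hub. The same applies to $\pi^-$, so for the stated $T$,

$$TV(\pi^\pm P^T,\pi^\pm)\le T(M/N)e^{-M}\le e^{-M/2}.\tag{4.8}$$

The distribution of $X^1_T$ dominates $\pi^+P^T$, and that of $X_T^0$ is dominated by $\pi^-P^T$. Hence

$$\Pr(X^1_T\in F)\ge1-e^{-M/2},\qquad\Pr(X^0_T\in F)\le e^{-M/2}.\tag{4.9}$$

One of these two distributions is at total variation distance at least $1/2-e^{-M/2}$ from $\pi$. This proves part 2.

*The Wasserstein distance.* Call a link *sound* if $\Phi_e\le J/4$. At most $4M/J\le M/10$ links are not sound. With the data included in its fields, a sound link has strength at least $J/2$.

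Consider a sound link with terminals $s,s'$. Let $\pi_\tau$ be the posterior of its interior given the terminal values $\tau$, and let $u$ be the neighbor of $s$ in the link. Twice its posterior strength equals

$$\log\{\pi_{01}(g)/\pi_{00}(g)\},\qquad g=\exp\{J_{su}(2x_u-1)\}.$$

Thus $\pi_{01}(x_u)-\pi_{00}(x_u)\ge c$ for a positive constant $c$.

Let $\Sigma_j$ be the set of vertices of the link at graph distance $j$ from $s$, where $2\le j<\operatorname{dist}(s,s')$. It separates $u$ from $s'$. By the Markov property, the marginals of $\pi_{01}$ and $\pi_{00}$ on $\Sigma_j$ differ by at least $c$ in total variation. They can be coupled in order, so the means of $\sum_{v\in\Sigma_j}x_v$ also differ by at least $c$. Summing over $j$, and using that $\pi_{11}$ dominates $\pi_{01}$, gives

$$\sum_v\{\pi_{11}(x_v)-\pi_{00}(x_v)\}\ge c'\ell,\tag{4.10}$$

where the sum is over the interior of the link.

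By the FKG inequality, $\pi^+$ dominates $\pi^-$. Couple their hubs in order. By (4.7), with probability at least $1-2e^{-M}$, all but $M/5$ hubs equal $1$ in the upper configuration and $0$ in the lower one. In that case at least $M/2$ of the $3M/2$ links are sound and have terminal values $11$ above and $00$ below. Every other link makes a nonnegative contribution to the difference of conditional means. So (4.10) gives

$$\sum_v\{\pi^+(x_v)-\pi^-(x_v)\}\ge c''M\ell,$$

where the sum is over this copy.

By (4.8), this copy contributes at least $c''M\ell-2\ell^de^{-M/2}$ to $\Delta_T$. There are at least $N/(2\ell)^d$ copies, and each has $\Phi\le M$ with probability at least $1/2$. Therefore $\mathbf E\Delta_T\ge c'''N\ell^{-1-\gamma/2}$, and part 1 follows from (2.3). □

## 5. Consequences for Perfect Simulation

Monotone coupling from the past (Propp and Wilson 1996) starts coupled samplers from $\vec0$ and $\vec1$ at time $-T$ and checks whether they agree at time $0$. Let $T_*$ be the least $T$ for which they do. Møller (1999) proposed stopping once the two are within a prescribed tolerance. For correctly specified attractive models, the two stopping rules can have very different costs.

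**Corollary 5.1.** *Let $d\ge3$, and let the data be generated as in Section 3.1.*

1. *For $T$ as in part 1 of Theorem 3.1, the expected distance between the two realizations at time $0$ is at most $\epsilon N$.*

2. *Suppose the prior is binary. With probability at least $1-1/N$ over the data,*
$$\mathbf E[T_*\mid Y]\le N\exp\{CL^{d-2}\log L\}.$$

3. *For the prior and noise of Theorem 4.1 with $\ell=L$, we have $T_*>N\exp\{L^{d-2-\gamma}\}$ with probability tending to one.*

*Proof:* The pair at time $0$ has the distribution of $(X_T^1,X_T^0)$. This gives part 1, and part 3 follows from (4.9).

For binary pixels,

$$\Pr(T_*>T\mid Y)\le\Delta_T\le2N\sup_xTV(P^T(x,\cdot),\pi).$$

Part 2 of Theorem 3.1, with $\epsilon=1/(4N)$, gives a $T$ of the stated size for which this is at most $1/2$. Disjoint time intervals use independent updates, so $\mathbf E[T_*\mid Y]\le2T$. □

In three dimensions, then, a fixed expected tolerance per pixel is always reached in $O(N)$ iterations. On the examples of Section 4, exact coalescence takes more than $\exp\{N^{(1-\gamma)/3}\}$ iterations.

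## References

Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions, *Communications in Mathematical Physics* **130**: 489–528.

Berker, A. N. and Ostlund, S. (1979). Renormalisation-group calculations of finite systems: order parameter and specific heat for epitaxial ordering, *Journal of Physics C* **12**: 4961–4975.

Derrida, B. and Gardner, E. (1984). Renormalisation group study of a disordered model, *Journal of Physics A* **17**: 3223–3236.

Ding, J., Liu, Y. and Xia, A. (2022). Long range order for three-dimensional random field Ising model throughout the entire low temperature regime. arXiv:2209.13998.

Ding, J., Song, J. and Sun, R. (2023). A new correlation inequality for Ising models with external fields, *Probability Theory and Related Fields* **186**: 477–492.

El Alaoui, A., Eldan, R., Gheissari, R. and Piana, A. (2023). Fast relaxation of the random field Ising dynamics. arXiv:2311.06171.

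El Alaoui, A. and Montanari, A. (2021). On the computational tractability of statistical estimation on amenable graphs, *Probability Theory and Related Fields* **181**: 815–864.

Fernández, R., Le Ny, A. and Redig, F. (2003). Restoration of Gibbsianness for projected and FKG renormalized measures, *Bulletin of the Brazilian Mathematical Society* **34**: 437–455.

Geman, S. and Geman, D. (1984). Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images, *IEEE Transactions on Pattern Analysis and Machine Intelligence* **6**: 721–741.

Gibbs, A. L. (2004). Convergence in the Wasserstein metric for Markov chain Monte Carlo algorithms with applications to image restoration, *Stochastic Models* **20**: 473–492.

Janson, S. and Mossel, E. (2004). Robust reconstruction on trees is determined by the second eigenvalue, *The Annals of Probability* **32**: 2630–2649.

Jovanovski, O. (2014). Convergence bound in total variation for an image restoration model. arXiv:1401.7264.

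Kolmogorov, A. N. and Barzdin, Ya. M. (1967). On the realization of networks in three-dimensional space, *Problemy Kibernetiki* **19**: 261–268.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd edn, American Mathematical Society, Providence.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2018). Interlacing families IV: bipartite Ramanujan graphs of all sizes, *SIAM Journal on Computing* **47**: 2488–2509.

Martinelli, F. (1999). Lectures on Glauber dynamics for discrete spin models, *in Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1717, Springer, pp. 93–191.

Møller, J. (1999). Perfect simulation of conditionally specified models, *Journal of the Royal Statistical Society* B **61**: 251–264.

Mossel, E. (2001). Reconstruction on trees: beating the second eigenvalue, *The Annals of Applied Probability* **11**: 285–300.

Nishimori, H. (2001). *Statistical Physics of Spin Glasses and Information Processing*, Oxford University Press, Oxford.

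Preston, C. J. (1974). A generalization of the FKG inequalities, *Communications in Mathematical Physics* **36**: 233–241.

Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures and Algorithms* **9**: 223–252.

Rebeschini, P. and van Handel, R. (2015). Phase transitions in nonlinear filtering, *Electronic Journal of Probability* **20**, no. 7.

Thomas, L. E. (1989). Bound on the mass gap for finite volume stochastic Ising models at low temperature, *Communications in Mathematical Physics* **126**: 1–11.
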